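# Goal Programming with Sums of Round Gauges: Smaller Barriers and Fewer Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Generalized Goal Programming problem of Carrizosa and Fliege when the overall deviation is a sum of $m$ uniformly round gauges (for instance, Euclidean norms) of affine functions. Suppose that the linear parts of these functions are described, up to bounded distortion, by $k$ vector variables of arbitrary dimension. We show that the epigraph of the deviation has a self-concordant barrier with parameter $O(k\ln^2(2mk))$, and we give a path-following method in whose iteration bound this quantity replaces $m$.

For unconstrained Euclidean minisum location with $k$ new facilities and $m$ links, relative accuracy $\varepsilon$ is reached in $O(\sqrt{k}\,\ln(2m)\ln(2m/\varepsilon))$ Newton steps, in any dimension. For fixed $k$, the number of exact real operations is nearly linear in the size of the data. The barrier parameter is optimal in the worst case up to the logarithmic factor. The bound fails for minimax aggregation, and it fails without roundness.

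**Keywords:** Goal Programming, Interior point methods, Self-concordant barriers, Lewis weights, Multifacility location.

## 1 Introduction

### 1.1 Goal Programming and Barriers

Carrizosa and Fliege [2] gave a common treatment of Goal Programming, Regression and Continuous Location through the problem

$$\inf\{\gamma(Cx+c)+d^\top x \mid x\in K\},\tag{P}$$

where $\gamma$ is a gauge and $K\subseteq\mathbb R^n$ is convex. Their complexity result [2, Section 5] assumes an interior point, a bound on the solutions, and self-concordant barriers with parameters $\vartheta_B$ and $\vartheta_K$ for the unit ball of $\gamma$ and for $K$. It gives an $\varepsilon$-optimal solution in $O(\sqrt{\vartheta_B+\vartheta_K})$ iterations, times a factor logarithmic in $1/\varepsilon$ and in the data.

In the most common models the deviations are added, so that $\gamma(Cx+c)$ equals

$$f(x)=\sum_{j=1}^m\gamma_j(C_jx+c_j).\tag{1}$$

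The construction in [2, Example 13] then uses one barrier for each term, and its parameter is at least $m$.

Several other bounds are available for (1). For Euclidean norms, the method of Xue and Ye [14] needs order $\sqrt m$ iterations per digit. The universal barrier [7, 12] of the epigraph has parameter $n+1$, but is expensive to evaluate. For scalar terms, Lee and Sidford [6] obtain $\sqrt{\operatorname{rank}C}$ iterations up to logarithms. Song and Zhang [13] recently extended their barrier to linear matrix inequalities, with a parameter nearly linear in the number of variables. Sampling reduces $m$, at a price polynomial in $1/\varepsilon$ [9]. All these bounds grow as a power of $\min\{m,n\}$. The closest result without this growth is due to Cohen, Lee, Miller, Pachocki and Sidford [3], who solve the unconstrained Euclidean problem with a *single* facility in nearly linear time.

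### 1.2 Examples

**Multifacility location.** Let the rows of $X\in\mathbb R^{k\times q}$ be the positions of $k$ new facilities in $\mathbb R^q$. Each of $m$ weighted links joins a new facility to another one, new or existing. With Euclidean distances, the total cost is

$$f(X)=\sum_{j=1}^m|X^\top a_j+c_j|,\tag{2}$$

where $a_j\in\mathbb R^k$ has one or two nonzero entries. As usual, we assume that a path joins each new facility to an existing one, so that the $a_j$ span $\mathbb R^k$. Here $n=kq$, and the barrier parameters quoted above are of order at least $\min\{m,kq\}$.

**Regression with vector responses.** With arbitrary vectors $a_j$, (2) is the problem of fitting $q$ responses to $k$ regressors by minimizing the sum of the lengths of the residuals.

We show that $O(k\ln^2(2m))$ suffices in both examples, whatever $q$ is. More generally, we treat sums of *round* gauges, with linear terms and convex constraints. To our knowledge, no barrier for (2) with a parameter independent of $q$ and polylogarithmic in $m$ was known. We do not improve the bound of [2] for every gauge, and Theorem 9 shows that barriers of this size do not exist in general.

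Our main tool is an auxiliary matrix of order $k$, which decides how much each term is smoothed. It adapts the weights of Lewis [8], as used in [6, 13] and, for blocks, in [9]. An exponent slightly below one, and the separate treatment of small weights, are taken from [6]. Smoothing through the dual ball follows [10]. The additional observation is that a round gauge, smoothed in this way, is curved in *every* direction by at least the amount that its weight requires. One matrix of order $k$ can therefore control all $kq$ variables.

Section 2 introduces round gauges and models. Section 3 defines the lifted problem and estimates its derivatives. The barrier and the lower bounds are obtained in Section 4. Section 5 contains the method and our main complexity result, Theorem 13.

## 2 Round Gauges, Models and their Properties

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. A gauge $\gamma$ has a compact convex unit ball with the origin in its interior. Its dual ball is $B^\circ$, so that $\gamma(r)=\max_{u\in B^\circ}u^\top r$. When a point $z$ and a direction $v$ are understood, $b',b'',b'''$ are the derivatives of $\tau\mapsto b(z+\tau v)$ at zero.

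A *$\vartheta$-barrier* for a closed convex set $S$ is a convex $C^3$ function $b$ on $\operatorname{int}S$ which tends to infinity at the boundary and satisfies

$$|b'''|\le2(b'')^{3/2}\tag{3}$$

and $(b')^2\le\vartheta b''$. Put $\|v\|_z=(b'')^{1/2}$. We use the following facts from [11, Chapter 5] and [12].

- **(B1)** If $\|v\|_z<1$, then $z+v\in\operatorname{int}S$.
- **(B2)** $\nabla b(z)^\top(y-z)\le\vartheta$ for all $y\in S$.
- **(B3)** $\|v\|_{z+\tau v}\ge\|v\|_z/(1+\tau\|v\|_z)$ if $\tau\ge0$ and $z+\tau v\in\operatorname{int}S$.
- **(B4)** Let a $C^3$ function have a positive definite Hessian and satisfy (3), in all directions, at every point of the segment $[z,z+v]$. If $\|v\|_z\le\mu<1$, its Hessian at $z+v$ lies between $(1-\mu)^2$ and $(1-\mu)^{-2}$ times its Hessian at $z$. (The usual proof involves only points of the segment.)
- **(B5)** Let $S$ be compact, and let $y\in\operatorname{int}S$ have *asymmetry coefficient* at least $a\in(0,1]$, that is, $y+a(y-S)\subseteq S$. Starting at $y$, $O(\sqrt\vartheta\ln(2\vartheta/a))$ Newton steps give a point at which $|b'|\le\|v\|_z/20$ for all $v$.

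**Definition 1** *Let $\beta\ge1$. A gauge is* $\beta$-round *if $B^\circ=\{u\mid\phi(u)\le1\}$ for a $C^3$ function $\phi$ with minimum value zero such that, for all $u,v$,*

$$2|v|^2\le\nabla^2\phi(u)[v,v]\le2\beta|v|^2,\qquad|\nabla^3\phi(u)[v,v,v]|\le2\beta|v|^3.$$

Let $u^0$ minimize $\phi$. The bounds on the Hessian give

$$|u-u^0|^2\le\phi(u),\qquad4\phi(u)\le|\nabla\phi(u)|^2\le4\beta\phi(u).\tag{4}$$

Since $0\in B^\circ$, it follows that $|u|\le2$ on $B^\circ$.

**Example 1** The gauge $|r|+(u^0)^\top r$, with $|u^0|<1$, is $1$-round: take $\phi(u)=|u-u^0|^2$. Linear changes of variables can be absorbed into $C_j$ and $c_j$, so this covers every gauge whose unit ball is an ellipsoid, centered or not. The function $\phi(u)=|u|^2+\sum_i\ln\cosh u_i$ defines a $3/2$-round gauge in every dimension. □

Terms of (1) with $C_j=0$ are constant, and we omit them.

**Definition 2** *A* model of order $k$ and distortion $D$ *for $C_1,\dots,C_m$ consists of a linear map $X:\mathbb R^n\to\mathbb R^{k\times q}$, for any $q$, and nonzero matrices $A_j$ with $k$ columns, such that $\sum_jA_j^\top A_j\succ0$ and*

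$$\|A_jX(x)\|\le|C_jx|\le D\,\|A_jX(x)\|\qquad\text{for all }x\text{ and }j.$$

**Property 1** *There are always models of distortion one and of orders $m$ and $\operatorname{rank}C$, where $C$ is obtained by stacking the $C_j$. Problem (2) has a model of distortion one and order $k$.*

**Proof:** For the first model, let the rows of $X(x)$ be the vectors $C_jx$, padded with zeros, and let $A_j$ select row $j$. For the second, factor $C=AU$ with $A$ of full column rank, take $X(x)=Ux$, and split $A$ into blocks. For (2), take $A_j=a_j^\top$. □

Now let $\ell\ge10$ and $p=1-1/\ell$. For a $\beta$-round gauge and $\sigma>0$, define

$$\psi(r,\sigma)=\max_{u\in B^\circ}\left\{u^\top r+\sigma(1-\phi(u))^p\right\}.\tag{5}$$

This function is convex, positively homogeneous and nondecreasing in $\sigma$. Moreover,

$$\max\{\gamma(r),\,(u^0)^\top r+\sigma\}\le\psi(r,\sigma)\le\gamma(r)+\sigma.\tag{6}$$

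**Property 2** *The maximizer $u$ in (5) is unique and interior, and $\psi$ is $C^3$. Put*

$$s=1-\phi(u),\qquad\rho=p\sigma s^{p-1},\qquad w=\rho s,\qquad H=\nabla_r^2\psi(r,\sigma).$$

*Then $\nabla_r\psi=u$, $\partial_\sigma\psi=s^p$, and:*

1. *$|r|\le2\sqrt\beta\,\rho$ and $w\le p\sigma\le\rho\le w+|r|/2$.*
2. *$\dfrac{w}{2\beta\rho^2}I\preceq H\preceq\dfrac1{2\rho}I$ and $H[r,r]\le\ell w$.*
3. *$|\nabla_r^3\psi[y,y,y]|\le2\beta\ell\,\dfrac{|y|}{\rho}\,H[y,y]$ for all $y$.*

**Proof:** Let $\Phi=-\sigma(1-\phi)^p$, $g=\nabla\phi(u)$ and $N=\nabla^2\phi(u)$. In the interior of $B^\circ$,

$$\nabla\Phi=\rho g,\qquad\nabla^2\Phi=\rho\Big(N+\frac{gg^\top}{\ell s}\Big)\succ0.\tag{7}$$

At a boundary point, the slope of $\Phi$ towards $u^0$ is $-\infty$. Hence the maximizer is unique and interior, and it satisfies $r=\rho g$. By the implicit function theorem it is a $C^2$ function of $(r,\sigma)$. This gives the first derivatives of $\psi$, its smoothness, and $H=(\nabla^2\Phi)^{-1}$.

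By (4), $|g|\le2\sqrt\beta$ and $1-s\le\sqrt{1-s}\le|g|/2$. Together with $0<s\le1$, this proves Part 1.

Next,

$$2I\preceq N+\frac{gg^\top}{\ell s}\preceq\Big(2\beta+\frac{4\beta(1-s)}{\ell s}\Big)I\preceq\frac{2\beta}{s}I,$$

which gives the two bounds on $H$. Also $g^\top(N+gg^\top/(\ell s))^{-1}g\le\ell s$, so $H[r,r]\le\ell\rho s$. This proves Part 2.

For Part 3, put $v=Hy$ and $\xi=g^\top v/s$. Differentiation gives

$$H[y,y]=\rho\Big(N[v,v]+\frac{s\xi^2}{\ell}\Big),$$

$$-\nabla_r^3\psi[y,y,y]=\nabla^3\Phi[v,v,v]=\rho\Big(\nabla^3\phi[v,v,v]+\frac{3\xi}{\ell}N[v,v]+\frac{2-p}{\ell}s\xi^3\Big).$$

The last expression has absolute value at most $(\beta|v|+2|\xi|)H[y,y]$. By Part 2, $|v|\le|y|/(2\rho)$.

To bound $\xi$, let $\kappa=g^\top N^{-1}g$. Multiplying $y/\rho=Nv+\xi g/\ell$ by $g^\top N^{-1}$ gives $\xi(s+\kappa/\ell)=g^\top N^{-1}y/\rho$. By (4), $s+\kappa\ge s+2(1-s)/\beta\ge1/\beta$. Thus

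$$|\xi|\le\frac{\ell\sqrt\kappa}{s+\kappa}\,\frac{|y|}{\sqrt2\,\rho}\le\frac{\ell\sqrt\beta\,|y|}{\sqrt2\,\rho}.$$

Since $\beta/2+\ell\sqrt{2\beta}\le2\beta\ell$, Part 3 follows. □

## 3 The Lifted Problem and its Derivatives

From now on, unless stated otherwise, the gauges in (1) are $\beta$-round and a model of order $k$ and distortion $D$ is given. Set

$$\ell=10+2\ln(mk),\qquad p=1-1/\ell,\qquad\omega=2500\,\beta^3D^2\ell^2.$$

Let $M_j=A_j^\top A_j$. For $x\in\mathbb R^n$ and a positive definite matrix $Y$ of order $k$, put

$$r_j=C_jx+c_j,\qquad\delta_j=\sqrt{\operatorname{tr}(M_jY)},\qquad\sigma_j=\delta_j^{\,p},\qquad\widehat M_j=Y^{1/2}M_jY^{1/2}/\delta_j^2.$$

Each $\widehat M_j$ is positive semidefinite with trace one. Let $\psi_j$ be the function (5) for $\gamma_j$, and let $u_j,s_j,\rho_j,w_j,H_j$ be the quantities of Property 2 at $(r_j,\sigma_j)$. For $t>0$, define

$$W(x,Y)=\sum_j\psi_j(r_j,\sigma_j),\qquad F_t(x,Y)=tW(x,Y)-\tfrac12\ln\det Y,$$

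$$\pi_j=tw_j,\qquad\Theta_t(x,Y)=\sum_j\pi_j\widehat M_j.$$

Directions will be written as $(\dot x,\,2Y^{1/2}\Delta Y^{1/2})$, with $\Delta$ symmetric. For such a direction, put

$$\alpha_j=\operatorname{tr}(\widehat M_j\Delta),\qquad y_j=C_j\dot x-p\alpha_jr_j,\qquad Q=t\sum_jH_j[y_j,y_j],\qquad J=(Q+\|\Delta\|^2)^{1/2}.$$

Along the corresponding line, $\sigma_j(\tau)=\sigma_j(1+2\tau\alpha_j)^{p/2}$. In particular,

$$F_t'=\operatorname{tr}\big((\Theta_t-I)\Delta\big)\qquad\text{if }\dot x=0.\tag{8}$$

The function $F_t$ need not be convex. We only use it where it is almost stationary in $Y$.

**Definition 3** *The point $(x,Y)$ is* balanced for $t$ *if $\frac34I\preceq\Theta_t(x,Y)\preceq\frac54I$.*

**Lemma 3** *At every point,*

$$F_t''=Q-(2-p)\sum_j\pi_j\alpha_j^2+2\|\Delta\|^2,\tag{9}$$

$$\begin{aligned}F_t'''={}&\sum_j\Big(t\nabla_r^3\psi_j[y_j,y_j,y_j]-3p\alpha_j\,tH_j[y_j,y_j]\\&\quad+3p(2-p)\alpha_j^2\,tH_j[y_j,r_j]+(2-p)(4-p)\pi_j\alpha_j^3\Big)-8\operatorname{tr}\Delta^3.\end{aligned}\tag{10}$$

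*At a balanced point,*

$$\sum_j\pi_j\alpha_j^2\le\tfrac54\|\Delta\|^2,\qquad Q+\tfrac12\|\Delta\|^2\le F_t''\le Q+2\|\Delta\|^2,\qquad|tW''|\le3F_t''.\tag{11}$$

**Proof:** Drop the index $j$ and write $\psi=\sigma\chi(z)$, where $\chi=\psi(\cdot,1)$ and $z=r/\sigma$. Dots denote derivatives along the line. Since $r$ is affine in $\tau$,

$$\dot z=y/\sigma,\qquad\sigma\ddot z=-2\dot\sigma\dot z-\ddot\sigma z.$$

Also $s^p=\chi-\nabla\chi^\top z$ has derivative $-\nabla^2\chi[\dot z,z]$. Therefore

$$\ddot\psi=\sigma\nabla^2\chi[\dot z,\dot z]+\ddot\sigma s^p,$$

$$\dddot\psi=\sigma\nabla^3\chi[\dot z,\dot z,\dot z]-3\dot\sigma\nabla^2\chi[\dot z,\dot z]-3\ddot\sigma\nabla^2\chi[\dot z,z]+\dddot\sigma s^p.$$

Now substitute

$$\dot\sigma=p\alpha\sigma,\qquad\ddot\sigma=p(p-2)\alpha^2\sigma,\qquad\dddot\sigma=p(p-2)(p-4)\alpha^3\sigma,$$

and add the derivatives of $-\frac12\ln\det(I+2\tau\Delta)$. This gives (9) and (10).

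The first bound in (11) follows from $\alpha_j^2\le\operatorname{tr}(\widehat M_j\Delta^2)$. The second follows from (9) and $2-p\le1.1$. The third follows from $tW''=F_t''-2\|\Delta\|^2$. □

The next lemma is the only place where the model is compared with the matrices $C_j$. Its constants do not involve $q$ or $n$.

**Lemma 4** *At a balanced point, for every $j$,*

$$|C_j\dot x|\le13D\sqrt\beta\,J\rho_j,\qquad|y_j|\le15D\sqrt\beta\,J\rho_j.$$

**Proof:** Let $\theta=1/p-1=1/(\ell-1)$. From $w_j=p(\delta_js_j)^p$ and $\rho_j=w_j/s_j$ we obtain

$$\rho_j=h\,\delta_j\pi_j^{-\theta},\qquad h=p^{1/p}t^\theta,$$

and $h$ does not depend on $j$. Put $Z=Y^{-1/2}X(\dot x)/h$ and

$$z_j=\big(\operatorname{tr}Z^\top\widehat M_jZ\big)^{1/2}=\frac{\|A_jX(\dot x)\|}{h\delta_j}.$$

Then $z_j\le\|Z\|$, and Definition 2 gives

$$\pi_j^\theta z_j\le|C_j\dot x|/\rho_j\le D\pi_j^\theta z_j.\tag{12}$$

We have $|C_j\dot x|\le|y_j|+|\alpha_j||r_j|$. Hence Parts 1 and 2 of Property 2, together with (11), give

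$$\sum_j\pi_j\frac{|C_j\dot x|^2}{\rho_j^2}\le4\beta Q+8\beta\sum_j\pi_j\alpha_j^2\le10\beta J^2.$$

On the other hand,

$$\sum_j\pi_jz_j^2=\operatorname{tr}(Z^\top\Theta_tZ)\ge\tfrac34\|Z\|^2.$$

The indices with $\pi_j\le1/(4m)$ contribute at most $\frac14\|Z\|^2$ to this sum. For the others, $\pi_j^{-2\theta}\le(4m)^{2\theta}\le e$, by the choice of $\ell$. The left inequality in (12) therefore gives $\frac12\|Z\|^2\le10e\beta J^2$.

Finally, $\pi_j\le\operatorname{tr}\Theta_t\le2k$ and $(2k)^{2\theta}\le e$. The right inequality in (12) now yields

$$|C_j\dot x|^2/\rho_j^2\le20e^2D^2\beta J^2\le169D^2\beta J^2.$$

The bound on $y_j$ follows from $|\alpha_j|\le\|\Delta\|\le J$ and $|r_j|\le2\sqrt\beta\rho_j$. □

**Theorem 5** *At every point balanced for $t$, the function $\omega F_t$ has a positive semidefinite Hessian and satisfies (3).*

**Proof:** The first assertion is contained in (11). We bound the five terms of (10).

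By Part 3 of Property 2 and Lemma 4, the first is at most $30\beta^{3/2}D\ell J^3$ in absolute value. Since $|\alpha_j|\le J$, the second is at most $3J^3$. For the third, $H_j[r_j,r_j]\le\ell w_j$ and the Cauchy–Schwarz inequality give the bound

$$3J\sum_j\big(tH_j[y_j,y_j]\big)^{1/2}\big(\ell\pi_j\alpha_j^2\big)^{1/2}\le4\sqrt\ell\,J^3.$$

By (11) the fourth is at most $5J^3$, and the last is at most $8J^3$. Since $\ell\ge10$ and $J^2\le2F_t''$,

$$|F_t'''|\le33\beta^{3/2}D\ell\,J^3\le100\beta^{3/2}D\ell\,(F_t'')^{3/2}=2\sqrt\omega\,(F_t'')^{3/2}.$$

Multiplication by $\omega$ gives (3). □

## 4 Existence of Small Barriers

We now eliminate $Y$ and obtain a barrier in the original variables.

**Theorem 6** *Let $f$ be a sum (1) of $\beta$-round gauges with a model of order $k$ and distortion $D$. Then*

$$b(x,\zeta)=9\min_{Y\succ0,\;W(x,Y)<\zeta}\Big\{-\ln\big(\zeta-W(x,Y)\big)-\frac\omega2\ln\det Y\Big\}$$

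*is a barrier for $\operatorname{epi}f$ with parameter $9(1+2\omega k)=O(\beta^3D^2k\ln^2(2mk))$.*

**Proof:** Denote the expression in braces by $\Gamma(x,\zeta,Y)$. By (6), admissible matrices $Y$ exist exactly when $\zeta>f(x)$. They satisfy $\sum_j\sigma_j\le\zeta-\sum_j(u_j^0)^\top r_j$. Since $\sum_jM_j\succ0$, they are bounded, uniformly for bounded $(x,\zeta)$. Also $\zeta-W\le\zeta-f(x)$. Hence the minimum is attained, and $b$ tends to infinity at the boundary of $\operatorname{epi}f$.

Consider a point at which $\Gamma$ is stationary in $Y$, and fix $t=1/(\omega(\zeta-W))$. By (8), $\Theta_t=I$, so the point is balanced. For a direction in all the variables, put $\eta=(\dot\zeta-W')/(\zeta-W)$. Then

$$\Gamma'=-\eta-\omega\operatorname{tr}\Delta,\qquad\Gamma''=\eta^2+\omega F_t'',\qquad\Gamma'''=-2\eta^3-3\eta\,\omega tW''+\omega F_t'''.$$

By (11), $|\operatorname{tr}\Delta|\le\sqrt k\|\Delta\|$ and Theorem 5,

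$$(\Gamma')^2\le(1+2\omega k)\Gamma'',\qquad|\Gamma'''|\le2|\eta|^3+9|\eta|\omega F_t''+2(\omega F_t'')^{3/2}\le6(\Gamma'')^{3/2}.\tag{13}$$

Moreover, the Hessian of $\Gamma$ with respect to $Y$ is positive definite.

Any two positive definite matrices are joined by a curve $Y^{1/2}\exp(\tau E)Y^{1/2}$ with $E$ symmetric. Along this curve, each $\sigma_j$ is log-convex and $\ln\det$ is affine. Thus $W$ and $\Gamma$ are convex along it. Every stationary point in $Y$ is therefore a global minimizer, and positive definiteness makes it unique. By the implicit function theorem, the minimizer $Y(z)$ is a $C^2$ function of $z=(x,\zeta)$. Since $\nabla b(z)=9\nabla_z\Gamma(z,Y(z))$, the function $b$ is $C^3$.

Given a direction $v$, let $\hat v=(v,\dot Y)$, where $\dot Y$ is the derivative of $Y(z)$ along $v$. Differentiating the stationarity condition gives $\nabla^2\Gamma[\hat v,(0,E)]=0$ for all symmetric $E$. Consequently $b',b'',b'''$ in the direction $v$ equal $9\Gamma',9\Gamma'',9\Gamma'''$ in the direction $\hat v$. (The additional term $2\nabla^2\Gamma[\hat v,(0,\ddot Y)]$ in the third derivative vanishes.) Thus $b$ is convex, and (13) gives both barrier inequalities. □

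**Remark 7** Theorem 6 can be combined with any gauge $\tilde\gamma$ that is monotone on the nonnegative orthant. Indeed, $\tilde\gamma(f_1(x),\dots,f_l(x))\le\zeta$ holds iff there are $\zeta_i\ge f_i(x)$ with $\tilde\gamma(\zeta_1,\dots,\zeta_l)\le\zeta$, and barriers for these constraints can be added as in [2, Example 13]. Each $f_i$ of the form (1) then contributes the parameter of Theorem 6 in place of its number of terms. □

To see what can be improved in Theorem 6, we use a local version of the classical lower bound argument for barrier parameters [11, Section 5.4].

**Lemma 8** *Let $\varphi:\mathbb R^l\to\mathbb R$ be convex. Suppose that, after subtraction of a linear function, its directional derivative at the origin vanishes on $\mathbb R^l_+$ and is positive elsewhere. Then every $\vartheta$-barrier for $\operatorname{epi}\varphi$ has $\vartheta\ge l$.*

**Proof:** By affine invariance, assume that $\varphi(0)=0$ and that the subtraction has been made. Let $e_i$ be the unit vectors and $\mathbf 1$ their sum. Fix $\mu>1$, $T>0$ and $0<h<\min_i\varphi'(0;\mathbf 1-\mu e_i)$. Put $z=\eta(\mathbf 1,h)$ and $v_i=\eta(e_i,0)$.

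For small $\eta>0$, the points $z$, $z+2Tv_i$ and $z-\sum_iv_i$ are interior to the epigraph, whereas $z-\mu v_i$ is outside it. By (B1), $\|v_i\|_z\ge1/\mu$. By (B2) and (B3),

$$\frac\vartheta T\ge\nabla b(z+Tv_i)^\top v_i\ge\nabla b(z)^\top v_i+\int_0^T\frac{d\tau}{(\mu+\tau)^2}.$$

Summing over $i$ and applying (B2) at $z$ gives

$$\vartheta\ge-\sum_i\nabla b(z)^\top v_i\ge l\Big(\frac1\mu-\frac{1+\vartheta}{T}\Big).$$

Let $T\to\infty$ and $\mu\to1$. □

**Theorem 9** *Every barrier for the epigraph of*

1. *$\sum_{i=1}^k|x_i|$, with $x_i\in\mathbb R^q$, has parameter at least $k$;*
2. *$\max_{j\le m}|x-e_j|$, with $x\in\mathbb R^m$, has parameter at least $m-1$;*
3. *$\sum_{j=1}^m\gamma(x+e_0-e_j)$, with $x=(x_0,\dots,x_m)$ and $\gamma(r)=\max\{|r|,\sqrt2\,r_0\}$, has parameter at least $m$.*

**Proof:** Restricting the argument to a subspace does not increase the parameter. In Part 1, keep only the first coordinate of each $x_i$. In Part 2 put $x_m=0$, and in Part 3 put $x_0=0$. The directional derivatives at the origin are, respectively,

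$$\sum_iv_i+2\sum_i\max\{0,-v_i\},\qquad\max\{0,-v_1,\dots,-v_{m-1}\},\qquad\frac1{\sqrt2}\sum_j\max\{0,-v_j\}.$$

Lemma 8 applies to each of them. □

Part 1 shows that the factor $k$ in Theorem 6 is needed. Parts 2 and 3 are single-facility problems, so they have models of order one. Hence the sum cannot be replaced by an arbitrary monotone norm. Nor can roundness be replaced by the existence of a good barrier, because the unit ball in Part 3 has a $2$-barrier. These statements concern barrier parameters, not arbitrary algorithms.

## 5 Solving the Problem by Path Following

Evaluating the barrier of Theorem 6 requires a minimization over $Y$. We avoid it by applying Newton's method to $x$ and $Y$ together. Consider

$$v^*=\min\{f(x)+d^\top x\mid x\in G\},\tag{14}$$

where $G$ is compact and convex and has a $\vartheta$-barrier $b_G$, with $\vartheta\ge1$. Let $V>0$ be known, with

$$V\ge\sum_j|C_jx+c_j|+|d^\top x|\qquad\text{for all }x\in G.$$

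We work in exact real arithmetic, and assume that the derivatives of $b_G$ and $\phi_j$ and the maximizers in (5) can be evaluated. For ellipsoidal gauges, $u-u^0$ is a nonnegative multiple of $r$. Its length $\upsilon\in[0,1)$ is the root of the monotone scalar equation

$$2p\,\upsilon(1-\upsilon^2)^{p-1}=|r|/\sigma.\tag{15}$$

For $z=(x,Y)$ with $x\in\operatorname{int}G$ and $Y\succ0$, put

$$\Psi_0=b_G(x)-\frac\omega2\ln\det Y,\qquad\Psi_t=\Psi_0+\omega t\,(W+d^\top x),\qquad\nu=\vartheta+2\omega k.$$

At a point balanced for $t$, the function $\Psi_t$ satisfies (3) by Theorem 5. By (11),

$$\Psi_t''\ge b_G''+\frac\omega2\|\Delta\|^2,\qquad|\Psi_0'|\le(\nu\Psi_t'')^{1/2}.\tag{16}$$

Since $G$ is bounded, the Hessian of $\Psi_t$ is positive definite there. It defines a local norm $\|\cdot\|_z$, and the Newton decrement $\lambda_t(z)$ is the dual norm of $\nabla\Psi_t(z)$.

If $\dot x=0$, then Part 2 of Property 2 and (11) give $F_t''\le(\frac54\ell+2)\|\Delta\|^2\le2\ell\|\Delta\|^2$. By (8), every balanced point therefore satisfies

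$$\|\Theta_t-I\|\le\sqrt{2\ell/\omega}\;\lambda_t(z)\le\lambda_t(z)/100.\tag{17}$$

This inequality keeps the iterates balanced. Call $z$ *centered for $t$* if it is balanced and $\lambda_t(z)\le1/9$. By a *Newton step* we mean any step within $1/100$ of the exact one in the local norm.

**Lemma 10** *Let $z$ be centered for $t$, and let $t^+=(1+\eta)t$ with $\eta=1/(10\sqrt\nu)$. One Newton step for $\Psi_{t^+}$ from $z$ gives a point centered for $t^+$.*

**Proof:** Since $\Theta_{t^+}=(1+\eta)\Theta_t$ and $\eta<1/1000$, (17) shows that $z$ is balanced for $t^+$. We have $\nabla\Psi_{t^+}=(1+\eta)\nabla\Psi_t-\eta\nabla\Psi_0$, and $\Psi_{t^+}''\ge(1-3\eta)\Psi_t''$ by (11). Thus (16) gives

$$\lambda:=\lambda_{t^+}(z)\le\frac{(1+\eta)/9+1/10}{\sqrt{1-3\eta}}\le\frac29.$$

Let $v$ be a step with error $\xi\le1/100$, and put $\mu=\lambda+\xi$, so that $\|v\|_z\le\mu$. By (16) and (B1), the segment $[z,z+v]$ lies in the domain.

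Suppose that all points of $[z,z+\tau v]$ are balanced for $t^+$. Integrating the Hessian and using (B4) gives

$$\lambda_{t^+}(z+\tau v)\le\frac{(1-\tau)\lambda+\tau\xi}{1-\tau\mu}+\Big(\frac{\tau\mu}{1-\tau\mu}\Big)^2<1.\tag{18}$$

By (17), $\|\Theta_{t^+}-I\|\le1/100$ at $z+\tau v$, so nearby points are balanced too. By continuity, the whole segment is balanced. At $\tau=1$, the bound in (18) is smaller than $1/9$. □

**Lemma 11** *If $(x,Y)$ is centered for $t$, then $f(x)+d^\top x\le v^*+2\nu/(\omega t)$.*

**Proof:** Suppose first that the point is stationary. Then $\sum_jw_j=k/t$ by (8), and $\omega t(\sum_jC_j^\top u_j+d)=-\nabla b_G(x)$. Also $W=\sum_j(u_j^\top r_j+w_j/p)$. For $\bar x\in G$, (B2) gives

$$f(\bar x)+d^\top\bar x\ge\sum_ju_j^\top(C_j\bar x+c_j)+d^\top\bar x\ge W+d^\top x-\frac{k}{pt}-\frac{\vartheta}{\omega t}.$$

Hence $W+d^\top x\le v^*+\nu/(\omega t)$.

From a general centered point $z$, consider the exact Newton iterates for fixed $t$. The argument leading to (18) shows that all their segments are balanced, with decrement below one, and that $\lambda_{i+1}\le(\lambda_i/(1-\lambda_i))^2$. By (B4), the resulting polygonal path has length less than $1/6$, both in the varying local norm and in the norm at $z$. It therefore converges to a stationary point in the domain.

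By (16), the derivative of $\Psi_t-\Psi_0=\omega t(W+d^\top x)$ along this path is at most $1+\sqrt\nu$ per unit length. Its total change is thus at most $\nu$. Since $f\le W$, the result follows. □

**Lemma 12** *Let $x_0$ be the point given by (B5) for $b_G$, and let $t_0=1/(200\omega V)$. A matrix $Y_0$ such that $(x_0,Y_0)$ is centered for $t_0$ can be computed with $O(\ln\nu)$ inversions of matrices of order $k$.*

**Proof:** We use the iteration of Cohen and Peng [4]. Put

$$\mathcal T(Y)=\Big(\sum_j\delta_j^{\,p-2}M_j\Big)^{-1},\qquad\overline\Theta(Y)=Y^{1/2}\mathcal T(Y)^{-1}Y^{1/2}=\sum_j\sigma_j\widehat M_j.$$

If $e^{-h}Y\preceq Y'\preceq e^hY$, the same relation holds between $\mathcal T(Y)$ and $\mathcal T(Y')$ with $h$ replaced by $(1-p/2)h\le0.55h$.

Start at $Y=(\sum_jM_j)^{-1}$. There $\sum_j\delta_j^2\widehat M_j=I$ and $\delta_j^2\le k$, so $k^{-1}I\preceq\overline\Theta\preceq mkI$. After $i$ applications of $\mathcal T$, the logarithms of the eigenvalues of $\overline\Theta$ are at most $0.55^i\ln(mk)$ in absolute value. Thus $O(\ln\nu)$ iterations give a matrix $\overline Y$ with $\|\overline\Theta(\overline Y)-I\|\le1/(100\sqrt\omega)$.

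Let $Y_0=(pt_0)^{-2/p}\,\overline Y$. With all quantities evaluated at $(x_0,Y_0)$,

$$\overline\Theta(\overline Y)-\Theta_{t_0}=t_0\sum_j(p\sigma_j-w_j)\widehat M_j.$$

By Part 1 of Property 2, this has norm at most $t_0V/2$. Hence $\|\Theta_{t_0}-I\|\le1/(50\sqrt\omega)$, and the point is balanced.

By (8) and (16), the derivative in $Y$ contributes at most $\sqrt2/50$ to the decrement. The gradient of $b_G$ contributes at most $1/20$. If $b_G''\le1$ in the direction $\dot x$, then $x_0+\dot x\in G$, and $|u_j|\le2$ gives $|(\sum_jC_j^\top u_j+d)^\top\dot x|\le4V$. The remaining term therefore contributes at most $4\omega t_0V=1/50$. The sum is smaller than $1/9$. □

We can now state the main result.

**Theorem 13** *Let $f$ be a sum (1) of $m$ $\beta$-round gauges with a given model of order $k$ and distortion $D$. Let $G$, $b_G$ and $V$ be as above, and let an interior point of $G$ with asymmetry coefficient at least $a$ be given. Put*

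$$\nu=\vartheta+2\omega k=O\big(\vartheta+\beta^3D^2k\ln^2(2mk)\big).$$

*For $0<\varepsilon\le V$, a deterministic method finds an $\varepsilon$-optimal solution of (14) with:*

1. *$O(\sqrt\vartheta\ln(2\vartheta/a))$ Newton steps involving only $b_G$, and $O(\ln\nu)$ inversions of order $k$, followed by*
2. *$O(\sqrt\nu\,\ln(\nu V/\varepsilon))$ Newton steps for the functions $\Psi_t$.*

**Proof:** Use (B5) and Lemma 12, and then repeat the step of Lemma 10 until $t\ge2\nu/(\omega\varepsilon)$. This threshold is $400\nu V/\varepsilon$ times $t_0$. Lemma 11 gives the accuracy. □

**Remark 14** Under the hypotheses of [2, Section 5], Problem (P) is of the form (14): intersect $K$ with a ball containing a solution and, in its interior, the given point. Then $\vartheta=\vartheta_K+1$. For sums of round gauges, Theorem 13 thus replaces $\vartheta_B$ in the square-root factor by $O(\beta^3D^2k\ln^2(2mk))$.

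The objective may also contain a further term $\gamma_0(C_0x+c_0)$, where $\gamma_0$ is any gauge whose unit ball has a $\vartheta_0$-barrier. Add a bounded epigraph variable for this term, as in [2]. By [5], this gives $\vartheta=O(\vartheta_0+\vartheta_K)$, and the model is unchanged. □

The variable $Y$ does not make the Newton systems much harder. Put

$$Q_0=t\sum_jH_j[C_j\dot x,C_j\dot x],\qquad\mathcal B=b_G''+\omega Q_0+\omega\ell\|\Delta\|^2.$$

**Lemma 15** *At a balanced point, $\mathcal B/(7\ell)\le\Psi_t''\le3\mathcal B$.*

**Proof:** By Part 2 of Property 2 and (11), $t\sum_j\alpha_j^2H_j[r_j,r_j]\le\frac54\ell\|\Delta\|^2$. Hence each of $Q$ and $Q_0$ is at most twice the other plus $\frac52\ell\|\Delta\|^2$. Now apply (11). □

A Newton step can therefore be computed with $O(\sqrt\ell)$ conjugate gradient iterations preconditioned by $\mathcal B$. Applying the preconditioner requires products of matrices of order $k$ and one linear system with matrix $\nabla^2b_G+\omega t\sum_jC_j^\top H_jC_j$.

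### 5.1 Particular Cases

**Example 2** Consider minisum location of $k$ new facilities in $\mathbb R^q$, where link $j$ has cost $\gamma_j(R_j(X^\top a_j+c_j))$. Let the $\gamma_j$ be $1$-round, and let the singular values of the square matrices $R_j$ lie in $[1,D]$. This allows a different asymmetric ellipsoidal gauge on each link. Taking $A_j=a_j^\top$ gives a model of order $k\le m$ and distortion $D$. The square-root factor in Theorem 13 is $O(D\sqrt k\ln(2m)+\sqrt\vartheta)$, for every $q$. □

**Example 3** For an arbitrary sum of Euclidean norms, Property 1 allows $k=\min\{m,\operatorname{rank}C\}$. Weighted linear Goal Programming is included, since $\max\{r,0\}=(|r|+r)/2$. Up to logarithmic factors, Theorem 13 thus contains the bound of [14], and that of [6] for such sums. Its main gain arises when a model of much smaller order exists. □

Finally, we bound the total work for (2). The proof extends an observation of [3], where the Hessian for one facility is close to a multiple of the identity in all directions but one.

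**Corollary 16** *For the unconstrained Euclidean multifacility problem (2) and $0<\varepsilon\le1$, a solution with cost at most $(1+\varepsilon)\min f$ can be found deterministically in $O(\sqrt k\ln(2m)\ln(2m/\varepsilon))$ Newton steps and*

$$O\Big(k^{3/2}\,(mq+k^2q+k^3)\,\ln^{3/2}(2m)\,\ln^2(2m/\varepsilon)\Big)$$

*exact real operations. Real powers and solutions of the scalar equation (15) are counted as single operations.*

**Proof:** Let $X_0$ minimize $\sum_j|X^\top a_j+c_j|^2$, and put $f_0=f(X_0)$. Comparison of the $l_1$ and $l_2$ norms gives $f_0\le\sqrt m\min f$. We may assume that $f_0>0$. The ellipsoid

$$G=\Big\{X\;\Big|\;\sum_j|(X-X_0)^\top a_j|^2\le4f_0^2\Big\}$$

contains every minimizer, and its logarithmic $1$-barrier is minimized at $X_0$. Apply Theorem 13 with $V=3\sqrt m f_0$ and accuracy $\varepsilon f_0/\sqrt m$. Since $k\le m$, this gives the stated number of steps. Throughout the method, $tV=O(km/\varepsilon)$.

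Let $\mathcal P$ be the form obtained from $\mathcal B$ by replacing each $H_j$ with $I/(2\rho_j)$. Put $L=\omega t\sum_ja_ja_j^\top/(2\rho_j)$. The $X$-block of $\mathcal P$ is $L'\otimes I_q$, for some $L'\succeq L$, plus a positive semidefinite matrix of rank at most one coming from $b_G$. Solving a system with $\mathcal P$, or multiplying by $\nabla^2\Psi_t$, therefore takes $O(mq+k^2q+k^3)$ operations.

By (7), $I/(2\rho_j)-H_j=h_jh_j^\top/(2\rho_j)$ for a vector $h_j$ with $|h_j|\le1$. Hence $\mathcal B\preceq\mathcal P$ and

$$\operatorname{tr}\big(\mathcal P^{-1}(\mathcal P-\mathcal B)\big)\le\sum_j\frac{\omega t}{2\rho_j}\,a_j^\top L^{-1}a_j=k.$$

So $\mathcal B\ge\mathcal P/2$ on a subspace of codimension at most $2k$. By Lemma 15, all eigenvalues of $\mathcal P^{-1}\nabla^2\Psi_t$ are at most $3$, and all but at most $2k$ of them are at least $1/(14\ell)$.

To bound the remaining eigenvalues, use Lemma 4 and Part 1 of Property 2:

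$$t\sum_j\frac{|C_j\dot x|^2}{2\rho_j}\le85J^2\sum_jt\rho_j\le170\,(2k+tV)F_t''.$$

Thus the smallest eigenvalue $\mu_{\min}$ satisfies $1/\mu_{\min}=O(\ell+km/\varepsilon)$.

We now apply the standard estimate for conjugate gradients with isolated eigenvalues [1]. The product of the factors $1-\mu/\mu_i$ over the exceptional eigenvalues $\mu_i$ vanishes at each of them. On $[0,3]$ its absolute value is at most $(3/\mu_{\min})^{2k}$. Multiply it by a Chebyshev polynomial for $[1/(14\ell),3]$, normalized to one at zero. This shows that $O(k\sqrt\ell\ln(2m/\varepsilon))$ iterations reduce the error in the local norm by a factor of $25$. The initial error is at most $2/9$, so the result is a Newton step.

Multiplying the three bounds proves the corollary. The cost of the initialization is smaller. □

## 6 Conclusions

For sums of uniformly round gauges with a model of bounded distortion, the number of terms enters the iteration bound for Generalized Goal Programming only through logarithms. What matters is the order of the model. In Euclidean minisum location this is the number of new facilities, whatever the dimension of the space.

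The barrier parameter is optimal in the worst case up to a factor $O(\ln^2(2mk))$, and we do not know whether this factor is needed. For minimax aggregation, or for gauges that are not round, even one facility may require a parameter of order $m$.
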